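# Agnostically Learning Almost All Constant-Depth Formulae: The Exact Exponent of Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomial regression agnostically learns $s$-term DNF formulae under arbitrary distributions in time $2^{n^{1-\Omega(1)}}$ when $s\le n^{2-\Omega(1)}$. For it, no single exponent below 1 works for all polynomial $s$. We show that this obstacle comes from rare sign patterns, and we determine what happens for the others.

Fix $t\ge2$, take any polynomial-size formula of depth $t$, and negate each leaf independently with probability $1/2$. With probability $1-2^{-n}$ the result has approximate degree $\tilde O(n^{1-2^{1-t}})$. For constant accuracy it can therefore be agnostically learned in time $2^{\tilde O(n^{1-2^{1-t}})}$ under every distribution, even one chosen after the signs. For DNF formulae the time is $2^{\tilde O(\sqrt n)}$, whichever polynomial bounds the number of terms.

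The exponents $1/2,3/4,7/8,\dots$ are optimal for regression. For every $t$ we give a polynomial-size random formula of depth $t$ that, with high probability, has no uniform approximation in a given linear space of dimension $2^{\tilde\Omega(n^{1-2^{1-t}})}$. The worst-case learning problem remains open.

**Keywords and phrases** Agnostic Learning, DNF Formulae, Constant-Depth Formulae, Approximate Degree

## 1 Introduction

In the PAC model [22], polynomial-size DNF formulae can be learned under arbitrary distributions in time $2^{\tilde O(n^{1/3})}$ [13]. Much less is known in the agnostic model [12], where the labels are arbitrary and the learner must compete with the best formula. The main tool there is $l_1$-polynomial regression [11]. It learns, in time $n^{O(d)}$, any class whose members are uniformly approximated by polynomials of degree $d$.

Ding [8] applied this tool to $s$-term DNF formulae with $d=O(\sqrt n\, s\log s\log^2(1/\epsilon))$, which is useful for $s$ below $\sqrt n$. For constant $\epsilon$ the degree can be lowered to $\tilde O(\sqrt n\,s^{1/4})$ [6, 3], which is useful for $s$ below $n^2$. Bun, Kothari and Thaler [3] also obtain degree $\tilde O(n^{1-2^{-t}})$ for circuits of depth $t$ and linear size. Other algorithms learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$ [7] and learn depth-3 circuits with polynomial savings [5].

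For unrestricted polynomial size there is a barrier. For every $\gamma>0$, approximate degree $\Omega(n^{1-\gamma})$ is attained by constant-depth circuits [4], and even by polynomial-size DNF formulae [20]. These examples are highly structured, so one can ask whether the barrier applies to typical formulae. Random DNF formulae have been learned under the uniform distribution with correct labels [10, 18]. Here we keep both the distribution and the labels adversarial.

### 1.1 Our Results

We use a semi-random model, as in work on refuting random CNF formulae [9]. An adversary chooses the formula, including its shape and the variable at every leaf. Only the signs are random. For a formula $f$ with $S$ leaves and $\sigma\in\{0,1\}^S$, let $f_\sigma$ be obtained by negating leaf $i$ whenever $\sigma_i=1$. Write
$$\theta_t=1-2^{1-t},$$
and let $\deg_\epsilon$ denote the least degree of a uniform $\epsilon$-approximation.

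▶ **Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f$ be a formula of depth at most $t$, where $t\ge2$, with $S\ge2$ leaves on $n$ variables. Let $0<\epsilon\le1/2$ and $\Delta\ge n$. For all but a $2^{-\Delta}$ fraction of $\sigma$,*
$$\deg_\epsilon(f_\sigma)\le (C\log S)^t\,\Delta^{\theta_t}\,(\log(1/\epsilon))^{1-\theta_t}.$$

▶ **Corollary 2.** *There is an algorithm that, given $n,S,t,\epsilon,\delta$ and samples from any distribution $D$ over $\{0,1\}^n\times\{0,1\}$, runs in time $\mathrm{poly}(n^d,1/\epsilon,\log(1/\delta))$, where*
$$d=(C\log S)^t\,n^{\theta_t}(\log(2/\epsilon))^{1-\theta_t}.$$
*For every $f$ as above, all but a $2^{-n}$ fraction of $\sigma$, and every $D$, its output $h$ satisfies $\mathrm{er}_D(h)\le \mathrm{er}_D(f_\sigma)+\epsilon$ with probability $1-\delta$.*

The algorithm is not told $f$ or $\sigma$, and $D$ may depend on both. For DNF formulae $d=O(\sqrt{n\log(2/\epsilon)}\,\log^2S)$, so the number of terms enters only through a logarithm. Taking $\Delta=n^{2-\gamma}$ in Theorem 1 shows more: a polynomial-size DNF formula has approximate degree $\tilde O(n^{1-\gamma/2})$ for all but a $2^{-n^{2-\gamma}}$ fraction of its sign patterns.

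Our second result shows that $\theta_t$ is the right exponent at every depth. It applies to all linear spaces of features, and in particular to every small collection of monomials, as considered in [8].

▶ **Theorem 3.** *For every fixed $t\ge2$ there are $c>0$ and AND/OR trees $\mathcal T_n$ of depth $t$ with $n^{O(1)}$ leaves such that the following holds for $d=\lfloor c\,n^{\theta_t}/\log^5n\rfloor$. Let $V$ be any linear space of real functions on $\{0,1\}^n$ of dimension at most $(n+1)^d$. Label the leaves of $\mathcal T_n$ with independent uniformly random literals, obtaining a formula $f$. With probability $1-o(1)$, uniformly in $V$, no $p\in V$ satisfies $|p(x)-f(x)|\le1/3$ for all $x$.*

Theorem 1 applies to this $f$ as well. Thus with high probability its approximate degree is $n^{\theta_t}$ up to polylogarithmic factors.

Two limitations should be kept in mind. Corollary 2 does not cover every sign pattern. Theorem 3 concerns linear representations, and does not rule out other kinds of algorithms.

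**Our Techniques.** For a fixed input $x$, the leaves of $f_\sigma$ are independent uniform bits. So it suffices to approximate a read-once formula on all but a $2^{-\Delta}$ fraction of its inputs, with $\Delta$ larger than $n$, and to take a union bound over $x$. Fourier approximations of constant-depth circuits [14] have degree at least linear in $\Delta$, which is useless here. We obtain degree sublinear in $\Delta$. The reason is that a NOR of independent events is either almost never true or almost always sees only $O(\Delta)$ true inputs. We then expand into monomials and merge each product of NOR gates into one gate. This last step is taken from Sherstov [19] and from [3].

For the lower bound we build a dual witness for a Sipser-type tree [21] whose density with respect to a product measure is at most $2^{O(n)}$. Each layer raises its degree from $d$ to about $\sqrt{dn}$. The recurrence, and the idea of cutting off a heavy tail and repairing orthogonality, come from Bun and Thaler [4] and Bun, Kothari and Thaler [2]. Their functions re-encode sparse strings by lists, which a randomly signed formula gives us no way to do. Instead we discard the lowest-degree part of each gate, which becomes negligible after averaging over its siblings. We cancel the remaining low-degree part by a function of small $L_{1+\alpha}$ norm. Finally a second moment argument moves the witness to $n$ variables, in the spirit of Razborov's hardness condensation [16].

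### 1.2 Organization

Section 2 fixes notation and states the known results that we use. Section 3 proves Theorem 1 and Corollary 2. Section 4 proves Theorem 3.

## 2 Preliminaries

### 2.1 Basic Notions

We write $\log$ for the base-2 logarithm. A *formula* is a tree of AND and OR gates of unbounded fan-in with literals at its leaves. Its *depth* is the largest number of gates on a path, so a DNF formula has depth 2. It is *read-once* if its leaves carry distinct variables.

By De Morgan's laws, a formula or its negation can be written with NOR gates only, with the same leaves up to signs and no larger depth. Conversely, a NOR formula is an AND/OR formula of the same depth. Negating a function does not change $\deg_\epsilon$.

Let $\mu_q$ be the product measure in which each bit is 1 with probability $q\le1/2$. Expectations, orthogonality and the norms $\|\cdot\|_\nu$ refer to the product measure in use. The functions
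$$\phi_J(y)=\prod_{i\in J}\frac{y_i-q}{\sqrt{q(1-q)}}$$
form an orthonormal basis, and $|\phi_J|\le q^{-|J|/2}$. A function has *pure degree above $d$* if it is orthogonal to all polynomials of degree at most $d$. For uniform bits we write $\chi_U(z)=(-1)^{\sum_{i\in U}z_i}$.

We use four standard facts.

- **(F1)** [1] For an integer $K\ge1$ and a real $k\ge1$ there is a univariate polynomial $Q$ of degree at most $\min(K,C_0\sqrt{Kk})$ with $|Q(j)-\mathbf 1[j=0]|\le2^{-k}$ for $j=0,\dots,K$. Here $C_0$ is an absolute constant.
- **(F2)** [15] NOR on $K$ bits has $\deg_{0.4}=\Omega(\sqrt K)$. By linear programming duality there is $\omega:\{0,1\}^K\to\mathbf R$ with $\sum|\omega|=1$ and $\sum\omega\cdot\mathrm{NOR}\ge0.4$, whose sum against every polynomial of degree at most $c_0\sqrt K$ is zero.
- **(F3)** (Bernstein; see [17].) If a polynomial $Q$ of degree at most $m$ satisfies $|Q|\le1$ on $[-1,1]$, then $|Q(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^m$ for all complex $\zeta$. For $|\zeta-1|\le\eta\le1$ this is at most $(1+3\sqrt\eta)^m$.
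- **(F4)** (Khintchine.) If $X$ is the average of $n$ independent uniform signs and $v\ge2$, then $\mathbf E|X|^v\le(v/n)^{v/2}$.

### 2.2 Agnostic Learning

For a distribution $D$ over $\{0,1\}^n\times\{0,1\}$, put $\mathrm{er}_D(h)=\Pr_{(x,b)\leftarrow D}[h(x)\ne b]$.

▶ **Definition 4.** An algorithm *agnostically learns* a class $\mathcal C$ if, for every $D$, given $(\epsilon,\delta)$ and independent samples from $D$, with probability $1-\delta$ it outputs $h$ with $\mathrm{er}_D(h)\le\min_{f\in\mathcal C}\mathrm{er}_D(f)+\epsilon$.

▶ **Theorem 5.** ([11]) *The $l_1$-polynomial regression algorithm of degree $d$ agnostically learns the class of all boolean $f$ with $\deg_{\epsilon/2}(f)\le d$, to accuracy $\epsilon$, in time $\mathrm{poly}(n^d,1/\epsilon,\log(1/\delta))$.*

## 3 On Learning Randomly Signed Formulae

### 3.1 Goal and Notations

We say that a polynomial $P$ *$(k,\Delta)$-approximates* a boolean function $F$ if
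$$\Pr_z\big[\,|P(z)-F(z)|>2^{-k}\big]\le2^{-\Delta}.$$
Unless stated otherwise $z$ is uniform. Our goal is to $(k,\Delta)$-approximate read-once NOR formulae with at most $S$ leaves, where $S\ge2$ and $1\le k\le\Delta$. For boolean functions $G_1,\dots,G_m$ we write $G_J=\prod_{j\in J}G_j$.

▶ **Claim 6.** *Let $m\le S$, let $K\ge1$ be an integer and let $k\ge1$. There are $u\le\min(K,C_0\sqrt{Kk})$ and coefficients $c_J$, for $|J|\le u$, such that*
$$\Big|\mathrm{NOR}(G_1,\dots,G_m)-\sum_Jc_JG_J\Big|\le2^{-k}\quad\text{whenever}\quad\sum_jG_j\le K.$$
*Both $\sum_J|c_J|$ and the number of sets $J$ are at most $S^{4u}$.*

**Proof.** Take $Q$ from (F1), and let $u\ge1$ bound its degree. Newton's formula gives $Q(\sum_jG_j)=\sum_{|J|\le u}c_JG_J$, where $c_J$ is the $|J|$-th finite difference of $Q$ at 0. Since $|Q|\le2$ on $\{0,\dots,u\}$, we have $|c_J|\le2^{|J|+1}$. Both quantities are therefore at most $2(2S+1)^u\le S^{4u}$. ◀

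▶ **Claim 7.** *Let $G_1,\dots,G_m$ be independent boolean random variables and let $\Delta\ge1$. Then either $\Pr[\mathrm{NOR}(G_1,\dots,G_m)=1]\le2^{-\Delta}$ or $\Pr[\sum_jG_j\ge\lceil6\Delta\rceil]\le2^{-6\Delta}$.*

**Proof.** Let $\lambda=\sum_j\mathbf E[G_j]$. If $\lambda\ge\Delta$, the first probability is at most $e^{-\Delta}$. Otherwise, with $K=\lceil6\Delta\rceil$, the second is at most $\lambda^K/K!\le(e/6)^K$. ◀

### 3.2 Approximating Read-Once Formulae

We begin with depth two. Wide conjunctions are expensive to approximate, but few of them can be true at once, and the two effects cancel.

▶ **Proposition 8.** *A read-once NOR formula of depth at most 2 is $(k,\Delta)$-approximated in degree $O(\sqrt{\Delta k}\,\log^2S)$.*

**Proof.** The formula is a NOR of conjunctions on disjoint sets of variables. Split the conjunctions into $\Gamma\le1+\log S$ groups. The first group holds those of width at most $2\log S$. The others hold the widths in $(w/2,w]$ for $w=4\log S,\,8\log S,\dots$.

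The formula is the product of the NORs of the groups. It suffices to $(k_1,\Delta_1)$-approximate each of these NORs, where $k_1=k+\log(4\Gamma)$ and $\Delta_1=\Delta+\log\Gamma$, and to multiply the polynomials.

For the first group apply Claim 7 with $\Delta_1$. In its first case use the zero polynomial. In its second case use Claim 6 with $K=\lceil6\Delta_1\rceil$ and write each conjunction exactly. The degree is $O(\sqrt{\Delta_1k_1}\log S)$.

Now consider the group with parameter $w$. The probability that at least $j$ of its conjunctions are true is at most $(S2^{-w/2})^j\le2^{-wj/4}$. So, except with probability $2^{-\Delta_1}$, at most $K=\lfloor4\Delta_1/w\rfloor$ are true. If $K=0$, use the constant 1.

Otherwise apply Claim 6 with accuracy $2^{-k_1-1}$. Each $G_J$ is a conjunction of at most $uw$ literals. By (F1) it is approximated everywhere to within $2^{-k'}$, where $k'=k_1+1+4u\log S$, in degree $C_0\sqrt{uwk'}$. Substituting these approximations adds error at most $2^{-k_1-1}$. Since $u\le K$ and $u^2=O(Kk_1)$, we have
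$$uwk'=O(Kwk_1\log S)=O(\Delta_1k_1\log S).$$

Adding the degrees over all groups gives $O(\sqrt{\Delta_1k_1}\log^{3/2}S)=O(\sqrt{\Delta k}\log^2S)$. ◀

▶ **Proposition 9.** *For a sufficiently large absolute constant $C_1$ and every $t\ge2$, a read-once NOR formula of depth at most $t$ is $(k,\Delta)$-approximated in degree $(C_1\log S)^t\Delta^{\theta_t}k^{1-\theta_t}$.*

**Proof.** The case $t=2$ is Proposition 8. Let $t\ge3$ and $F=\mathrm{NOR}(G_1,\dots,G_m)$. A literal is the NOR of its negation, so we may assume that every $G_j$ is a NOR formula of depth at most $t-1$. The $G_j$ are independent. In the first case of Claim 7 we use the zero polynomial.

In the second case, apply Claim 6 with $K=\lceil6\Delta\rceil$ and accuracy $2^{-k-1}$, so that $u=O(\sqrt{\Delta k})$. For nonempty $J$, the product $G_J$ is the NOR of all the children of the gates $G_j$, $j\in J$. It is thus a read-once NOR formula of depth at most $t-1$. By induction we $(k',\Delta')$-approximate it, where
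$$k'=k+1+4u\log S\le C_1\sqrt{\Delta k}\log S,\qquad \Delta'=\Delta+1+4u\log S\le C_1\Delta\log S.$$

Substitute these polynomials into $\sum_Jc_JG_J$. Except with probability $2^{-6\Delta}+S^{4u}2^{-\Delta'}\le2^{-\Delta}$, the error is at most $2^{-k-1}+S^{4u}2^{-k'}=2^{-k}$. The degree is at most
$$(C_1\log S)^t\,\Delta^{\theta_{t-1}}(\Delta k)^{(1-\theta_{t-1})/2}=(C_1\log S)^t\Delta^{\theta_t}k^{1-\theta_t}.\qquad◀$$

### 3.3 The Learning Result

**Proof of Theorem 1.** Put $k=\log(1/\epsilon)$. If $k>\Delta$, the claimed bound exceeds $n$ and there is nothing to prove.

Otherwise let $F$ be the read-once formula obtained by giving each leaf of $f$ its own variable. Then $f_\sigma(x)=F(z)$ with $z_i=x_{a_i}\oplus\sigma_i$, where $x_{a_i}$ is the variable at leaf $i$. Proposition 9 gives a polynomial $P$ that $(k,2\Delta)$-approximates $F$.

For each fixed $x$, the string $z$ is uniform when $\sigma$ is. Hence $|P(z)-F(z)|\le\epsilon$ holds for all $x$ simultaneously, except for a fraction $2^n2^{-2\Delta}\le2^{-\Delta}$ of $\sigma$. For fixed $\sigma$ each $z_i$ is an affine function of $x$, so $P(z)$ has degree at most $\deg P$ in $x$. ◀

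Corollary 2 follows from Theorem 1, with $\Delta=n$ and accuracy $\epsilon/2$, and Theorem 5. The algorithm competes with all the non-exceptional formulae at once.

## 4 Optimality of the Exponent

Throughout this section $t\ge2$ is fixed and $n$ is large. Implicit constants may depend on $t$.

### 4.1 Goal and Notations

Put $q_0=1/2$. For $j=1,\dots,t-1$ define, in order:

- $A_j=100^{t-j}$;
- $M_j$, the least integer for which $p_j:=(1-q_{j-1})^{M_j}\le n^{-A_j}$;
- $m_j=\lfloor n^{-3}/p_j\rfloor$ and $q_j=1-(1-p_j)^{m_j}$.

Then $n^{-A_j}/2\le p_j\le n^{-A_j}$ and $n^{-3}/2\le q_j\le n^{-3}$. Also $m_jM_j\le n^{A_j+1}$.

The $j$-th *gadget* $G_j$ is an OR of $m_j$ NOR gates, each on $M_j$ variables of its own. Under $\mu_{q_{j-1}}$, each of its NOR gates is true with probability $p_j$, and $G_j$ is true with probability $q_j$.

Let $F_{t-1}$ be NOR on $n^3$ variables. Let $F_{j-1}$ be obtained from $F_j$ by replacing each variable with a copy of $G_j$ on fresh variables. We always consider $F_j$ under $\mu_{q_j}$. A NOR of ORs is a single NOR, so $F_0$ is a read-once NOR formula of depth $t$ with $S=n^{O(1)}$ leaves. Its AND/OR form is the tree $\mathcal T_n$.

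For $j\ge1$, the number $N_j$ of variables of $F_j$ is at most $n^{3+A_j/50}$. Since $A_j\ge100$,
$$N_j\,p_j^{1/4}/q_j=o(1).\tag{1}$$

▶ **Definition 10.** A *$(d,\Delta,\gamma)$-witness* for $F_j$ is a function $\psi$ of pure degree above $d$ with $\|\psi\|_1\le1$, $\|\psi\|_\infty\le2^\Delta$ and $\mathbf E[\psi F_j]\ge\gamma$.

We will construct a witness for $F_1$ with $\Delta=O(n)$ and then transfer it to $n$ variables.

### 4.2 Removing the Low-Degree Part of a Gadget

Fix $j$ and write $q=q_{j-1}$, $M=M_j$, $p=p_j$ and $m=m_j$. Put
$$\lambda=\ln(1/p),\qquad r=\lambda/10.$$
Then $Mq\le\lambda=O(\ln n)$ and $r\ge10\ln n$.

Let $g$ be NOR on $M$ variables under $\mu_q$. Write $g=p+g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ contains the terms $\phi_J$ with $1\le|J|\le r$ and $g^{\rm hi}$ those with $|J|>r$.

▶ **Claim 11.** $\|g^{\rm lo}\|_2^2\le p^{3/2}$.

**Proof.** The squared coefficient of $\phi_J$ in $g$ is $p^2\beta^{|J|}$, where $\beta=q/(1-q)\le2q$. Moreover
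$$\sum_{i\le r}\binom Mi\beta^i\le10^r(1+\beta/10)^M\le10^{\lambda/10}e^{\lambda/5}\le e^{\lambda/2}=p^{-1/2}.\qquad◀$$

▶ **Claim 12.** *Let $j\ge2$, let $1\le H\le n$ be an integer and put $\alpha=1/(H\ln^3n)$. There is a function $\rho$ with $\|\rho\|_{1+\alpha}\le41p^{3/2}$ such that $g^{\rm hi}-\rho$ has pure degree above $H$.*

**Proof.** By the Hahn–Banach theorem, it suffices to show $|\mathbf E[g^{\rm hi}P]|\le41p^{3/2}$ for every $P$ of degree at most $H$ with $\|P\|_{1+1/\alpha}\le1$.

Let $\Phi(\tau)$ be the expectation of $P$ when each bit is 1 with probability $(1+\tau)q$. This is a polynomial $\sum_{i\le H}\Phi_i\tau^i$, and the terms $\phi_J$ of $P$ with $|J|=i$ contribute exactly $\Phi_i\tau^i$. For any function $P'$ we have $\mathbf E[gP']=pP'(0)$, and the all-zero input corresponds to $\tau=-1$. Taking for $P'$ the part of $P$ of degree above $r$ gives
$$\mathbf E[g^{\rm hi}P]=p\sum_{i>r}(-1)^i\Phi_i.\tag{2}$$

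Put $R=e^5$ and $K=72RH^2$. Let $0\le\tau\le K$, so that $1+\tau\le n^3\le1/q$. Let $\Lambda$ be the density of the measure with bias $(1+\tau)q$ with respect to $\mu_q$. A coordinate contributes to $\Lambda$ the factor $1+\tau$ if it equals 1, and a factor at most 1 otherwise. Computing $\mathbf E[\Lambda^{1+\alpha}]$ as the expectation of $\Lambda^\alpha$ under the new measure,
$$\mathbf E[\Lambda^{1+\alpha}]\le\big(1+(1+\tau)q\,((1+\tau)^\alpha-1)\big)^M\le\exp\big(6\alpha\lambda(1+\tau)\ln n\big)\le e^{(1+\tau)H/K}.$$
Here we used $(1+\tau)^\alpha-1\le6\alpha\ln n$ and $6\alpha\lambda\ln n=O(1/(H\ln n))$.

Hölder's inequality now gives $|\Phi(\tau)|\le e\cdot e^{\tau H/K}$ on $[0,K]$. So the polynomial $\Phi(\tau)(1-\tau/K)^H$, of degree at most $2H$, is bounded by $e$ there.

Apply (F3) with $\zeta=1-2\tau/K$ and $\eta=2R/K=1/(6H)^2$. The same polynomial is bounded by $e^2$ on the complex disc $|\tau|\le R$. On that disc $|1-\tau/K|^{-H}\le e$, so $|\Phi|\le e^3$. Cauchy's estimate gives $|\Phi_i|\le e^3R^{-i}$. Therefore (2) is at most $2e^3pR^{-r}\le41p^{3/2}$ in absolute value. ◀

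For $j\ge2$ take $\rho$ from Claim 12 and put $\nu^*=1+\alpha$. For $j=1$ take $\rho=0$ and put $\nu^*=2$. Define
$$\tilde g=p+g^{\rm hi}-\rho,\qquad \tilde G_j=1-\prod_{v=1}^m(1-\tilde g_v),$$
where $\tilde g_v$ is $\tilde g$ on the variables of the $v$-th NOR gate. Since $\mathbf E[\tilde g]=p$, we have $\mathbf E[\tilde G_j]=q_j$. For $j\ge2$, the function $\tilde G_j-q_j$ has pure degree above $H$.

▶ **Proposition 13.** $\|\tilde G_j-G_j\|_{\nu^*}\le2p^{1/4}$.

**Proof.** Let $X=1-g$ and $Y=X+g^{\rm lo}=1-p-g^{\rm hi}$. Then $\mathbf E[XY]=\mathbf E[Y^2]=\mathbf E[X^2]-\|g^{\rm lo}\|_2^2$, and $\mathbf E[X^2]\le1$. By independence, Claim 11 and $mp\le1$,
$$\Big\|\prod_vX_v-\prod_vY_v\Big\|_2^2=(\mathbf E[X^2])^m-(\mathbf E[Y^2])^m\le m\|g^{\rm lo}\|_2^2\le p^{1/2}.$$
Norms of independent factors multiply, and $\|Y\|_{\nu^*}\le\|Y\|_2\le1$. Expanding the product gives
$$\Big\|\prod_v(Y_v+\rho_v)-\prod_vY_v\Big\|_{\nu^*}\le(1+41p^{3/2})^m-1=O(p^{1/2}).$$
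As $1-\tilde g=Y+\rho$, the triangle inequality finishes the proof. ◀

A function $\xi$ of the $N_j$ variables of $F_j$ has a unique multilinear extension. We write $\xi(G_j)$ and $\xi(\tilde G_j)$ for the results of substituting a copy of $G_j$, respectively $\tilde G_j$, for each variable.

▶ **Claim 14.** *For $1\le\nu\le\nu^*$ we have $\|\xi(G_j)\|_\nu=\|\xi\|_\nu$ and $\|\xi(\tilde G_j)-\xi(G_j)\|_\nu\le o(1)\,\|\xi\|_\nu$, uniformly in $\xi$.*

**Proof.** The copies of $G_j$ are independent bits of bias $q_j$, which gives the equality.

For a function $\xi$ of one variable, substitution of $\tilde G_j$ is the sum of the isometry $\xi\mapsto\xi(G_j)$ and the operator
$$\xi\mapsto(\xi(1)-\xi(0))(\tilde G_j-G_j).$$
Since $|\xi(1)|+|\xi(0)|\le\|\xi\|_\nu/q_j$, this operator has norm at most $\eta=2p^{1/4}/q_j$.

By Fubini's theorem, a tensor product of operators between $L_\nu$ spaces has norm at most the product of their norms. Expanding the $N_j$-fold tensor power bounds the difference by $((1+\eta)^{N_j}-1)\|\xi\|_\nu$. Now use (1). ◀

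### 4.3 Constructing the Witness

▶ **Proposition 15.** *Let $2\le j\le t-1$. Suppose $F_j$ has a $(d,\Delta,\gamma)$-witness with $1\le d\le\Delta/\ln^5n$ and $\Delta\le n$. Then $F_{j-1}$ has a $(dH,3\Delta,\gamma-o(1))$-witness, where $H=\lfloor\sqrt{\Delta/(d\ln^5n)}\rfloor$.*

**Proof.** Let $\psi$ be the given witness. Build $\tilde G_j$ with this $H$ and put $\psi_1=\psi(\tilde G_j)$.

The function $\psi$ is a combination of products of more than $d$ factors $y_i-q_j$. Each factor is replaced by a function of pure degree above $H$ on its own variables. So $\psi_1$ has pure degree above $d'=dH$. By Claim 14,
$$\|\psi_1-\psi(G_j)\|_1=o(1),\qquad\mathbf E|\psi_1|^{1+\alpha}\le2\,\mathbf E|\psi|^{1+\alpha}\le2\cdot2^{\alpha\Delta}.$$

Let $\psi_2=\psi_1\cdot\mathbf 1[|\psi_1|>2^{2\Delta}]$. Then
$$\|\psi_2\|_1\le2^{-2\alpha\Delta}\,\mathbf E|\psi_1|^{1+\alpha}\le2\cdot2^{-\alpha\Delta},$$
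and our choice of $H$ gives $\alpha\Delta\ge d'\ln^2n$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d'$. From the bound on $|\phi_J|$,
$$\|\Pi\psi_2\|_\infty\le\big((N_{j-1}+1)/q_{j-1}\big)^{d'}\|\psi_2\|_1=n^{O(d')}2^{-\alpha\Delta}=o(1).$$

Put $\psi_3=\psi_1-\psi_2+\Pi\psi_2$. It has pure degree above $d'$, is bounded by $2^{2\Delta}+1$, and is within $o(1)$ of $\psi(G_j)$ in $L_1$. Also $\mathbf E[\psi(G_j)F_{j-1}]=\mathbf E[\psi F_j]\ge\gamma$. Dividing $\psi_3$ by $\max(1,\|\psi_3\|_1)$ gives the witness. ◀

▶ **Proposition 16.** *For every constant $0<\kappa\le1$, the function $F_1$ has a $(d,\kappa n,0.4-o(1))$-witness with $d=\Theta(n^{\theta_t}/\log^5n)$.*

**Proof.** Put $\Delta_0=\kappa n/3^{t-2}$ and $K=\lfloor\Delta_0/(4\log n)\rfloor$, and take $\omega$ from (F2). On the $n^3$ variables of $F_{t-1}$, define
$$\psi(y)=\omega(y_1,\dots,y_K)/\mu_{q_{t-1}}(y)$$
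if all the other coordinates of $y$ are zero, and $\psi(y)=0$ otherwise.

Then $\|\psi\|_1=1$ and $\|\psi\|_\infty\le3(2n^3)^K\le2^{\Delta_0}$. So $\psi$ is a $(d_0,\Delta_0,0.4)$-witness for $F_{t-1}$, where we may take $d_0=\lfloor\sqrt n/\log^5n\rfloor\le c_0\sqrt K$.

Apply Proposition 15 for $j=t-1,\dots,2$. Each step sends the degree $d$ to $\Theta(\sqrt{dn}/\log^{5/2}n)$. After $i$ steps it is $\Theta(n^{1-2^{-i-1}}/\log^5n)$, so the hypothesis of Proposition 15 holds at every step. There are $t-2$ steps. ◀

### 4.4 Passing to $n$ Variables

Give leaf $i$ of $F_0$ the value $z_i(x)=x_{a_i}\oplus\sigma_i$, where the $a_i\in\{1,\dots,n\}$ and $\sigma_i\in\{0,1\}$ are independent and uniform. Then $f(x)=F_0(z(x))$ is distributed as the formula in Theorem 3. For a function $\zeta$ of the leaves, write $\zeta^*(x)=\zeta(z(x))$. Norms of such functions refer to uniform $x$.

Now let $r$ be the parameter of Section 4.2 for $j=1$. Call a set $U$ of leaves *admissible* if it meets each bottom NOR gate in no leaf or in more than $r$ leaves. An admissible set of size $u$ meets at most $u/r$ gates, so there are at most $(S2^{M_1})^{u/r}$ of them. Since $S2^{M_1}=n^{O(1)}$ and $r\ge10\ln n$, this is at most $B^u$ for a constant $B\ge1$. Fix $\kappa=(4B)^{-2}$.

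▶ **Claim 17.** *Let $\zeta=\sum_Uc_U\chi_U$ be supported on admissible sets of size at least $u_0\ge2$. Suppose $|c_U|\le2$ and $\sum_Uc_U^2\le4\cdot2^{\kappa n}$. Let $V$ be a fixed space of functions on $\{0,1\}^n$, with orthogonal projection $\Pi_V$. Then*
$$\mathbf E_{a,\sigma}\|\Pi_V\zeta^*\|_2^2=\dim V\cdot O(4^{-u_0}+2^{-\kappa n}).$$

**Proof.** Let $W(U)$ be the set of indices that occur an odd number of times among the $a_i$, $i\in U$. Then $\zeta^*=\sum_Uc_U\chi_U(\sigma)\chi_{W(U)}$. Averaging over $\sigma$ removes the cross terms:
$$\mathbf E_\sigma\|\Pi_V\zeta^*\|_2^2=\sum_Uc_U^2\,\|\Pi_V\chi_{W(U)}\|_2^2.$$

Let $X(x)=\frac1n\sum_i(-1)^{x_i}$ and $v=\min(|U|,\kappa n)$. For every set $W$, using $|X|\le1$ and (F4),
$$\Pr_a[W(U)=W]=\mathbf E_x[\chi_W(x)X(x)^{|U|}]\le\mathbf E|X|^v\le(4B)^{-v}.$$

Since $\sum_W\|\Pi_V\chi_W\|_2^2=\dim V$, the expectation in the claim is at most $\dim V$ times
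$$\sum_{u_0\le u\le\kappa n}4B^u(4B)^{-u}+4\cdot2^{\kappa n}4^{-\kappa n}.\qquad◀$$

**Proof of Theorem 3.** Take $\psi$ and $d$ from Proposition 16, and let $\dim V\le(n+1)^d$. Let $\xi$ be any of the three functions $\psi$, $|\psi|$ and $\psi F_1$. Then $\|\xi\|_1\le1$ and $\|\xi\|_2^2\le2^{\kappa n}$.

Put $\tilde\xi=\xi(\tilde G_1)$. It has mean $\mathbf E[\xi]$. Its Fourier coefficients lie on admissible sets, because $\tilde g=p+g^{\rm hi}$ when $j=1$. By Claim 14, $\|\tilde\xi\|_1\le2$ and $\|\tilde\xi\|_2^2\le4\cdot2^{\kappa n}$. So the coefficients satisfy the bounds in Claim 17.

For each $x$ the string $z(x)$ is uniform. Claim 14 and Markov's inequality therefore give, with probability $1-o(1)$,
$$\|\tilde\xi^*-\xi(G_1)^*\|_1=o(1).\tag{3}$$

Apply Claim 17 to $\tilde\xi-\mathbf E[\xi]$, with $u_0=r$ and the space of constant functions. Together with (3), this shows that $\mathbf E_x[\xi(G_1)^*]=\mathbf E[\xi]+o(1)$ with probability $1-o(1)$. Write $\Psi=\psi(G_1)^*$. The choices $\xi=|\psi|$ and $\xi=\psi F_1$ give
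$$\|\Psi\|_1\le1+o(1),\qquad\mathbf E_x[\Psi f]\ge0.4-o(1).\tag{4}$$

Since $\psi$ has pure degree above $d$, every set in the Fourier support of $\tilde\psi$ meets more than $d$ bottom gates. It thus has size at least $r(d+1)$. As $r\ge\log(n+1)$ and $d\log n=o(n)$, Claim 17 gives
$$\mathbf E\|\Pi_V\tilde\psi^*\|_2^2\le(n+1)^d\cdot O\big(4^{-r(d+1)}+2^{-\kappa n}\big)=o(1).$$
Hence with probability $1-o(1)$ we have (3), (4) and $\|\Pi_V\tilde\psi^*\|_2=o(1)$.

Suppose that in this event some $P\in V$ satisfies $|P-f|\le1/3$ everywhere. Then $|P|\le4/3$, so
$$|\mathbf E_x[\Psi P]|\le\tfrac43\|\Psi-\tilde\psi^*\|_1+\tfrac43\|\Pi_V\tilde\psi^*\|_2=o(1).$$
It follows that $\mathbf E_x[\Psi f]\le\frac13\|\Psi\|_1+o(1)\le\frac13+o(1)$, which contradicts (4). ◀

Polynomials of degree at most $d$ form a space of dimension at most $(n+1)^d$. So with high probability $\deg_{1/3}(f)=\Omega(n^{\theta_t}/\log^5n)$, and Theorem 1 is tight up to polylogarithmic factors.

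The theorem also yields distributions on which regression over $V$ fails. Suppose $V$ contains the constants and the conclusion of Theorem 3 holds for $f$. Duality gives $\omega$ orthogonal to $V$ with $\sum|\omega|=1$ and $\sum\omega f>1/3$. Draw $x$ with probability $|\omega(x)|$ and label it $b=\mathbf 1[\omega(x)>0]$. Then
$$\mathrm{er}_D(f)=\tfrac12-\sum\omega f<\tfrac16.$$
But every $P\in V$ has $\mathbf E|P(x)-b|\ge\mathbf E[(2b-1)(b-P(x))]=1/2$, which is the $l_1$-error of the constant $1/2$.
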